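# Hybrid Generative/Discriminative Classifiers Can Beat Both Parents When Naive Bayes Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid text classifier of Raina, Shen, Ng and McCallum fits a logistic regression to leave-one-out naive Bayes scores. It was designed to compensate for false modeling assumptions. We ask whether it gains anything when those assumptions are exactly true, and find that it gains a polynomial factor. Let documents have $n$ words from a vocabulary of size $k$, let the two word distributions be $\epsilon$ apart in total variation, and put $M=k/(n\epsilon^2)$. In the worst case, naive Bayes and logistic regression both need $\Omega(M)$ training documents, however the latter's $\ell_1$ or $\ell_2$ penalty is tuned. For large vocabularies, the hybrid needs $\Theta(M/\min\{\sqrt n,\,n\epsilon^2,\,\sqrt M\})$. When $k\ge n^2\epsilon^2$ this is optimal among all learning algorithms, with no logarithmic loss. The guarantee requires balanced classes, and we show that doubling the data for one class can destroy it.

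## 1 Introduction

The usual argument for discriminative training is that the generative model is wrong. Raina et al. [17] motivate their hybrid classifier in this way: naive Bayes ignores both the structure of a document and the dependence between its words, and a few discriminative weights can compensate. In their experiments the hybrid often beats both naive Bayes and logistic regression, most visibly on small training sets. Their theorem shows that the discriminative weights can be fit accurately, but it does not compare the hybrid with either parent.

This paper removes the original motivations. Documents have one region and equal lengths, and their words really are independent given the label. Is the discriminative step still worth anything?

We answer by determining the hybrid's worst-case sample complexity up to constants. The hybrid can learn from as few as the square root of the number of documents that either parent needs. For sufficiently large vocabularies it meets the information-theoretic limit of Gerber and Polyanskiy [7], which was previously attained by specially designed tests. We also give a single distribution on which both parents are essentially no better than guessing while the hybrid is almost always right.

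The reason is that naive Bayes learns to *rank* documents long before it learns where to put the *threshold*. The leave-one-out step supplies the threshold. Logistic regression has the opposite difficulty: even with the best threshold, its weights let noise from frequent words swamp the evidence from rare ones.

## 2 The Model

Let $p$ and $q$ be distributions on $\{1,\dots,k\}$. A document $x=(x_1,\dots,x_n)$ consists of $n$ independent words, drawn from $p$ in class 1 and from $q$ in class 0. The training set contains $m\ge2$ independent documents from each class, so there are $N=mn$ words per class. Let $A_j$ and $B_j$ count word $j$ in the two classes.

Add-one smoothing gives the estimates $(1+A_j)/(N+k)$ and $(1+B_j)/(N+k)$. The normalized log-likelihood ratio is therefore

$$b(x)=\frac1n\sum_{t=1}^n\log\frac{1+A_{x_t}}{1+B_{x_t}}. \tag{1}$$

*Naive Bayes* predicts class 1 when $b(x)\ge0$.

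For training document $i$, put $\sigma_i=1$ in class 1 and $\sigma_i=-1$ in class 0. Let $b_{-i}$ be its score when naive Bayes is refit without it. With $\ell(z)=\log(1+e^{-z})$, the *hybrid* chooses any

$$\hat\theta\in\arg\min_{\|\theta\|_\infty\le m}\hat L(\theta),\qquad \hat L(\theta)=\frac1{2m}\sum_{i=1}^{2m}\ell\big(\sigma_i(\theta_0+\theta_1b_{-i})\big), \tag{2}$$

and predicts class 1 when $\hat\theta_0+\hat\theta_1b(x)\ge0$. This is the normalized hybrid of [17] with one region. The constraint $\|\theta\|_\infty\le\eta$ appears in their theorem, and we take $\eta=m$, so nothing is left to tune.

For the discriminative parent we allow a broad family. Identify each document with its vector of word counts. A *span classifier* predicts class 1 when $w_0+\langle w,x\rangle\ge0$, where

$$w=\sum_{i=1}^{2m}\alpha_ix^{(i)}+z\quad\text{and $z$ has at most $2m$ nonzero entries.} \tag{3}$$

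Here $x^{(i)}$ is the $i$th training document. The quantities $\alpha,z,w_0$ may depend arbitrarily on the training set, and even on $p$ and $q$. Taking $z=0$ covers logistic regression with an isotropic Gaussian prior, linear support vector machines, and gradient descent from zero. Taking $\alpha=0$ covers basic solutions of $\ell_1$-penalized logistic regression.

The *error* of an algorithm is its probability of misclassifying a fresh document from a uniformly random class, averaged over training sets. Its *sample complexity* is the least $m_0\ge2$ such that the error is at most $0.1$ whenever $m\ge m_0$ and $\mathrm{TV}(p,q)=\frac12\sum_j|p_j-q_j|\ge\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Theoretical Results

Documents need $n\ge c/\epsilon^2$ words in the worst case even if $p$ and $q$ are known. Our main result assumes this much length and a large vocabulary.

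**Theorem 1 (Sample Complexity)** *Suppose $\epsilon\le c$, $n\ge C/\epsilon^2$ and $k\ge n/\epsilon^2$, and let $M=k/(n\epsilon^2)$.*

1. *The hybrid has sample complexity*
$$\Theta\Big(\frac M{\sqrt n}+\frac M{n\epsilon^2}+\sqrt M\Big).$$
2. *If $k\ge n^2\epsilon^2$, no algorithm has sample complexity of smaller order.*
3. *Naive Bayes, and every algorithm that outputs a span classifier, have sample complexity $\Omega(M)$.*

For example, fix $\epsilon$ and let $k=n^2$. The hybrid needs $\Theta(k^{1/4})$ documents, which is optimal, and each parent needs $\Omega(k^{1/2})$.

To see where the gain comes from, let $g(u)=E\log(1+\mathrm{Bin}(N,u))$. The expected weight of word $j$ in (1) is $d_j=g(p_j)-g(q_j)$. For rare words this is far from $\log(p_j/q_j)$, and the class-1 mean score $\sum_jp_jd_j$ can be negative. However, the *difference* between the two class means is

$$\sum_j(p_j-q_j)\big(g(p_j)-g(q_j)\big), \tag{4}$$

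and every term is nonnegative because $g$ is increasing. The next theorem compares this gap with the noise. Define

$$D=\sum_j\frac{N(p_j-q_j)^2}{1+N(p_j+q_j)},\qquad V=\sum_j\frac{p_j+q_j}{1+N(p_j+q_j)}.$$

**Theorem 2** *For all $k$, $n$, $m\ge2$ and $p\ne q$, the hybrid has error at most $C\rho^{1/3}$, where*
$$\rho=\frac1{mD}+\frac1{nD}+\frac V{nD^2}.$$

The term $1/(mD)$ produces the $\sqrt M$ in Theorem 1, and it reflects a real cost of leaving one out. Removing a document moves its own score toward the other class by as much as order $1/m$. If that shift exceeds the gap, the fitted slope need not even be positive (Lemma 8).

The parents fail on a common distribution, so choosing between them by cross-validation would not help.

**Theorem 3** *For each $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. If $\epsilon\le1/C_\delta$, $n\ge C_\delta/\epsilon^2$ and $C_\delta/\epsilon^2\le m\le M/C_\delta$, then there is a pair with $\mathrm{TV}(p,q)\ge\epsilon$ on which the hybrid has error at most $\delta$, while naive Bayes and every algorithm that outputs a span classifier have error at least $1/2-\delta$.*

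All proofs are in the Appendix.

## 4 Unequal Class Sizes

The sign argument in (4) uses the same function $g$ for both classes. If the classes have different sizes, one can discard the surplus and apply Theorem 2. This costs a constant factor when both class probabilities are bounded below. Keeping the surplus can be much worse.

**Proposition 4** *There is a family of pairs $(p,q)$ with the following behavior as $m,n\to\infty$. With $m$ documents per class, the hybrid's error tends to zero. With $2m$ documents in class 1 and $m$ in class 0, every rule that thresholds the naive Bayes score has error at least $1/4-o(1)$, however the threshold is fit.*

## 5 Discussion and Related Work

Ng and Jordan [13] and Zheng et al. [21] compare how quickly naive Bayes and logistic regression approach their asymptotic errors. Their logarithmic bounds for naive Bayes concern different event models and do not cover our sparse regime. Fitting a sigmoid to held-out scores goes back at least to Platt [15]. Terner et al. [19] study a related hybrid and ask for a theory of when it beats both parents.

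Classification over large alphabets was studied by Kelly et al. [9], who showed that the generalized likelihood ratio test is suboptimal there, and by Huang and Meyn [8]. The minimax rate is due to Gerber and Polyanskiy [7] and Gerber, Han and Polyanskiy [6]. Kumar et al. [11] extend it to unequal samples. We use their lower bound and claim no novelty for that rate.

The closest mechanism to ours is in [6], which compares the two training counts of each word and calibrates on a held-out sample. Propositions 3 and 4 there show that a one-sided comparison can have the wrong sign while the two-sided one separates the classes. Our results concern the add-one log weights and the leave-one-out likelihood fit. They also give the matching $\sqrt M$ cost of that fit and lower bounds for both parents.

Several tools are borrowed. Quantities like $D$, and inequality (8) below, come from closeness testing [2]. Paired perturbations are due to Paninski [14]. Lemma 7 adapts the rank argument of conformal prediction (see [1]), and Lemma 10 uses the small-ball method [10]. Lower bounds for rotationally invariant and span-based learners on other problems appear in [12, 20]. Label leakage through leave-one-out features is discussed in [16], and the harm that class imbalance does to naive Bayes in [5, 18].

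Our lower bounds concern add-one naive Bayes and linear rules on raw counts. They do not cover data-dependent feature rescaling such as tf-idf. Sharp bounds for several regions, or for dependent words, remain open.

## References

[1] R. F. Barber, E. Candès, A. Ramdas and R. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 2021.

[2] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[4] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

[5] E. Frank and R. Bouckaert. Naive Bayes for text classification with unbalanced classes. In *PKDD*, 2006.

[6] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. In *COLT*, 2023. arXiv:2306.11085.

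[7] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024. arXiv:2211.01126.

[8] D. Huang and S. Meyn. Classification with high-dimensional sparse samples. In *ISIT*, 2012.

[9] B. Kelly, A. Wagner, T. Tularak and P. Viswanath. Classification of homogeneous data with large alphabets. *IEEE Transactions on Information Theory*, 2013.

[10] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[11] G. Kumar, Y. Pote and J. Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.

[12] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

[13] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers. In *NIPS*, 2001.

[14] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

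[15] J. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In *Advances in Large Margin Classifiers*, 1999.

[16] L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush and A. Gulin. CatBoost: unbiased boosting with categorical features. In *NeurIPS*, 2018.

[17] R. Raina, Y. Shen, A. Y. Ng and A. McCallum. Classification with hybrid generative/discriminative models. In *NIPS*, 2003.

[18] J. Rennie, L. Shih, J. Teevan and D. Karger. Tackling the poor assumptions of naive Bayes text classifiers. In *ICML*, 2003.

[19] Z. Terner, A. Petersen and Y. Wang. Discriminative classification with generative features: bridging naive Bayes and logistic regression. arXiv:2512.01097, 2025.

[20] M. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *COLT*, 2005.

[21] C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li and J. Zhu. Revisiting discriminative vs. generative classifiers: theory and implications. In *ICML*, 2023.

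## 6 Appendix

Lemmas 5 and 6 show that the leave-one-out scores separate the classes. Lemma 7 transfers this to test documents, giving Theorem 2. Lemma 8 is the lower bound for the hybrid, and Lemmas 9 and 10 lead to Theorem 3. We finish with Proposition 4 and Theorem 1.

**Lemma 5** *Let $Z\sim\mathrm{Bin}(\nu,u)$ and $g_\nu(u)=E\log(1+Z)$, so that $g=g_N$.*

*(a) $\nu/(2+\nu u)\le g_\nu'(u)\le\min\{\nu\log2,\,1/u\}$, and $g_\nu'(u)\ge(1-\nu u)\nu\log2$.*

*(b) $\mathrm{Var}\log(1+Z)\le4/(1+\nu u)$.*

*(c) $0\le g_N(u)-g_{N-n}(u)\le2/m$.*

*(d) If $(Z_j)$ is multinomial and each $F_j$ is nondecreasing, then $\mathrm{Var}\sum_jF_j(Z_j)\le\sum_j\mathrm{Var}\,F_j(Z_j)$.*

**Proof:** Let $Z'\sim\mathrm{Bin}(\nu-1,u)$ and $\phi(z)=\log\frac{2+z}{1+z}$, which lies in $[\frac1{2+z},\frac1{1+z}]$. Summing the binomial probabilities gives
$$E\frac1{1+Z'}\le\frac1{\nu u},\qquad E\frac1{(1+Z')(2+Z')}\le\frac1{(\nu u)^2}.$$

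For (a), use $g_\nu'=\nu E\phi(Z')$, Jensen's inequality, $\phi\le\phi(0)=\log2$, and $P(Z'=0)\ge1-\nu u$.

For (b), the Efron–Stein inequality bounds the variance by $\nu uE\phi(Z')^2\le\min\{\nu u,2/(\nu u)\}\le4/(1+\nu u)$.

For (c), sum the bounds $g_\nu-g_{\nu-1}=uE\phi(Z')\in[0,1/\nu]$ over $N-n<\nu\le N$.

For (d), if $l\ne j$ then $E[F_l(Z_l)\mid Z_j]$ is nonincreasing in $Z_j$. Its covariance with $F_j(Z_j)$ is therefore nonpositive. □

Let $u_i$ be the score (1) of training document $i$ after its own words are subtracted from the counts. Refitting naive Bayes also changes one denominator, so

$$b_{-i}=u_i+\sigma_i\kappa,\qquad 0\le\kappa=\log\frac{N+k}{N-n+k}\le\min\Big\{\frac1{m-1},\frac nk\Big\}. \tag{5}$$

**Lemma 6** *There are a nonrandom $t$ with $|t|\le C$, and random variables $Z_i\le\sigma_i(u_i-t)$, such that*
$$EZ_i\ge\frac D6-\frac2m,\qquad \mathrm{Var}\,Z_i\le C\Big(\frac{D+V}n+\frac1N\Big).$$

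**Proof:** Write $D_j$ for the $j$th term of $D$. Then $D_j\le|p_j-q_j|$, so $D\le2$. Let
$$J_1=\{j:Np_j\ge8(1+Nq_j)\},\qquad J_0=\{j:Nq_j\ge8(1+Np_j)\}.$$
On $J_1$ we have $p_j/2\le D_j\le p_j$. Off $J_1$ we have $1+Np_j\le9(1+Nq_j)$. The symmetric statements hold for $J_0$.

*Modified weights.* Take $i$ in class 1. Let $A'$ be the class-1 counts without it, and put $w_j=\log(1+A'_j)-\log(1+B_j)$. Words in $J_1$ have large favorable weights, which we reduce in order to control the variance. Off $J_1$ put $\tilde w_j=w_j$. On $J_1$ put
$$\tilde w_j=\log(1+A'_j)-g(p_j)+1-(1+B_j)e^{-g(p_j)}.$$
The inequality $\log y\le y-1$ gives $\tilde w_j\le w_j$. So the average $\tilde u_i$ of $\tilde w$ over document $i$ is at most $u_i$.

Put $f_j=d_j$ off $J_1$, and $f_j=1-(1+Nq_j)e^{-g(p_j)}$ on $J_1$. Integrating Lemma 5(a) gives $e^{g(p_j)}\ge1+Np_j/2$, so $f_j\in[3/4,1]$ on $J_1$. Lemma 5(c) gives $f_j-2/m\le E\tilde w_j\le f_j$. Hence $E\tilde u_i\ge\mu_1-2/m$, where $\mu_1=\sum_jp_jf_j$.

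For class 0 the symmetric construction gives $\tilde u_i\ge u_i$ and $E\tilde u_i\le\mu_0+2/m$. Here $\mu_0=\sum_jq_jf'_j$, with $f'_j=d_j$ off $J_0$ and $f'_j\in[-1,-3/4]$ on $J_0$.

*The gap.* A word outside $J_0\cup J_1$ contributes $(p_j-q_j)d_j\ge D_j/2$ to $\mu_1-\mu_0$, by Lemma 5(a). A word in $J_1$ has $q_jd_j\le q_j\log(p_j/q_j)\le p_j/e$, so it contributes at least $(3/4-1/e)p_j\ge D_j/3$. The case of $J_0$ is symmetric. Thus $\mu_1-\mu_0\ge D/3$.

*The variance.* It suffices to treat class 1. First, $p_jf_j^2\le CD_j$ for every $j$:

- On $J_1$, $p_jf_j^2\le p_j\le2D_j$.
- On $J_0$, $p_jd_j^2\le p_j\log^2(q_j/p_j)\le q_j\le2D_j$.
- Elsewhere, $g'(u)\le2N/(1+Nu)$ gives $|d_j|\le20N|p_j-q_j|/(1+N(p_j+q_j))$, so $p_jd_j^2\le400D_j$.

In particular $|\mu_1|\le(\sum_jp_jf_j^2)^{1/2}\le C$, and likewise $|\mu_0|\le C$.

Next, $\mathrm{Var}\,\tilde w_j\le C/(1+Np_j)$. For the $A'_j$ term this follows from Lemma 5(b) and $N-n\ge N/2$. For the $B_j$ term off $J_1$ it follows from Lemma 5(b) and $1+Np_j\le9(1+Nq_j)$. On $J_1$ that term has variance at most $Nq_j/(1+Np_j/2)^2\le1/(1+Np_j)$.

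Document $i$ is independent of $(A',B)$. Conditioning on these counts, and applying Lemma 5(d) to each of the two independent multinomials, gives

$$\mathrm{Var}\,\tilde u_i\le\frac1n\sum_jp_jE\tilde w_j^2+\sum_jp_j^2\,\mathrm{Var}\,\tilde w_j\le C\Big(\frac{D+V+m^{-2}}n+\frac1N\Big). \tag{6}$$

Since $1/(nm^2)\le1/N$, the lemma holds with $t=(\mu_0+\mu_1)/2$ and $Z_i=\sigma_i(\tilde u_i-t)$. □

The next lemma does not use independence of the words within a document.

**Lemma 7** *For any nonrandom $\theta^*$ with $\|\theta^*\|_\infty\le m$ and $\theta_1^*>0$, the hybrid has error at most $8\sqrt{E\hat L(\theta^*)}+1/m$.*

**Proof:** Put $a=4\sqrt{E\hat L(\theta^*)}$, and assume $a<1$ since otherwise there is nothing to prove. By Markov's inequality, the event $\mathcal E=\{\hat L(\theta^*)\le a/16\}$ fails with probability at most $a$. On $\mathcal E$ we also have $\hat L(\hat\theta)\le a/16$, with two consequences.

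First, $\hat\theta_1>0$. A nonpositive margin in (2) costs at least $\log2$, so fewer than $m$ documents have a nonpositive margin under either $\theta^*$ or $\hat\theta$. Each class therefore contains a document that both classify correctly. Comparing these two documents shows that the two slopes have the same sign.

Second, the number $r$ of documents with $\sigma_i(\hat\theta_0+\hat\theta_1u_i)\le0$ is at most $am$. By (5), each has margin at most $m\kappa\le2$ in (2), and so has loss at least $\ell(2)>1/8$. Thus $r\le16m\hat L(\hat\theta)\le am$.

Now let $x$ be a fresh class-1 document, and add it to the class-1 training set. Define scores $u_1^+,\dots,u_{m+1}^+$ for the enlarged class in the same way as the $u_i$. These scores are exchangeable, and $u_{m+1}^+=b(x)$. Adding $x$ only raises class-1 counts, so $u_i^+\ge u_i$ for $i\le m$.

Suppose $\mathcal E$ holds and $x$ is misclassified. Every $i\le m$ with $u_i^+\le u_{m+1}^+$ has $u_i\le b(x)$, and is therefore counted by $r$. So at most $am+1$ of the $m+1$ scores are less than or equal to $u^+_{m+1}$. By exchangeability, this has probability at most $(am+1)/(m+1)\le a+1/m$. Class 0 is symmetric, and the total error is at most $2a+1/m$. □

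**Proof of Theorem 2:** We may assume $\rho$ is below a small absolute constant. Then $mD\ge48$, so Lemma 6 gives $EZ_i\ge\gamma:=D/8$. Subtract a nonnegative constant from each $Z_i$ to make its mean exactly $\gamma$. Since $1/(ND^2)\le\rho^2$, we have $\mathrm{Var}\,Z_i\le C\rho\gamma^2$.

Take $s=2\log(1/\rho)/\gamma$ and $\theta^*=(-st,s)$. This is feasible, because $s\le16m\rho\log(1/\rho)$ and $|t|\le C$. By (5), document $i$ has loss at most $\ell(sZ_i)$.

If $Z_i\ge\gamma/2$, this loss is at most $e^{-s\gamma/2}=\rho$. Otherwise, since $\ell$ is 1-Lipschitz,
$$\ell(sZ_i)\le1+s|Z_i-\gamma|\le(4+2s\gamma)(Z_i-\gamma)^2/\gamma^2.$$
Hence $E\hat L(\theta^*)\le C\rho\log(1/\rho)$. Apply Lemma 7, using $1/m\le D\rho\le2\rho$. □

**Lemma 8** *Under the assumptions of Theorem 1, if $2\le m\le c_1\sqrt M$ for a small absolute constant $c_1$, the hybrid has error at least $0.45$ on some pair with $\mathrm{TV}(p,q)=\epsilon$.*

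**Proof:** Give word 1 probability $1-\epsilon$ in both classes. Let each class spread its remaining mass uniformly over its own set of $\lfloor(k-1)/2\rfloor\ge k/3$ words, with the two sets disjoint. Let $\Gamma$ be the average of $b_{-i}$ over class 1 minus its average over class 0.

The denominators contribute $2\kappa\le2n/k\le2c_1/m$ to $\Gamma$, because $N\le c_1\sqrt{kn}/\epsilon\le c_1k$. The words other than word 1 contribute a nonnegative amount. By $\log(1+z)\le z$, its expectation is at most $6N\epsilon^2/k\le6c_1^2/m$.

If $a_i$ counts word 1 in document $i$, that word contributes
$$\frac{A_1-B_1}N\log\frac{1+A_1}{1+B_1}+\frac1N\sum_{\sigma_i=1}a_i\log\Big(1-\frac{a_i}{1+A_1}\Big)+\frac1N\sum_{\sigma_i=-1}a_i\log\Big(1-\frac{a_i}{1+B_1}\Big).$$
With probability at least $1-C/N$, both $A_1$ and $B_1$ are at least $N/2$. The first term is then at most $2(A_1-B_1)^2/N^2$, a variable with mean at most $1/N$. By Cauchy–Schwarz, the second is at most $-A_1^2/(mN(1+A_1))\le-1/(4m)$, and so is the third. Markov's inequality now gives $P(\Gamma<0)\ge0.9$ for small $c_1$ and large $n$.

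When $\Gamma<0$, Jensen's inequality gives $\hat L(\theta)\ge\ell(\theta_1\Gamma/2)>\hat L(0)$ for every $\theta_1>0$. Hence $\hat\theta_1\le0$. Couple test documents $x$ from class 1 and $x'$ from class 0 so that they contain word 1 equally often. Then $b(x)\ge b(x')$, so a rule with nonpositive slope misclassifies at least one of them. □

We now construct the pair for Theorem 3. Fix $\lambda\le1/2000$, small in terms of $\delta$, and a large absolute integer $C_0$. Put
$$\mu=\epsilon^2/\lambda^2,\qquad K=\lceil N\mu/\lambda\rceil,\qquad H=C_0m,\qquad\beta=3/4-\mu.$$
Words come in pairs $(j+,j-)$ of three types. All other words have probability zero.

| Type | Number of pairs | $(p_{j+},p_{j-})$ | $(q_{j+},q_{j-})$ |
|---|---|---|---|
| noise | $H$ | $\frac\beta{2H}(1,1)$ | $\frac\beta{2H}(1,1)$ |
| weak | $K$ | $\frac1{8K}(1+4\epsilon,\,1-4\epsilon)$ | $\frac1{8K}(1-4\epsilon,\,1+4\epsilon)$ |
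| rare | $K$ | $\frac\mu{3K}(2,1)$ | $\frac\mu{3K}(3,0)$ |

The weak pairs alone give $\mathrm{TV}(p,q)\ge\epsilon$. We call weak and rare pairs *signal pairs*. For $C_\delta$ large enough, the hypotheses of Theorem 3 give

$$\mu\le\epsilon\le\tfrac18,\qquad\tfrac\lambda2\le\frac{N\mu}K\le\lambda,\qquad H\le K,\qquad6K\le\frac{12N\epsilon^2}{\lambda^3}\le\min\{k,N\}. \tag{7}$$

In particular the construction fits in the vocabulary. Also $D\le8\epsilon^2+\mu$ and $V\le6K/N$, so $D+V\le C\epsilon^2/\lambda^3$.

**Lemma 9** *On this pair, naive Bayes labels a class-1 document correctly with probability at most $C/(\lambda^3n\epsilon^2)+C/(N\epsilon^4)$.*

**Proof:** The mean score is $\sum_jp_jd_j$. Noise pairs contribute zero. By Lemma 5(a), weak pairs contribute at most $\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le16\epsilon^2$.

On $[0,\mu/K]$ the same lemma gives $(1-\lambda)N\log2\le g'\le N\log2$. The rare pairs therefore contribute at most
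$$\frac{N\mu^2\log2}{9K}\big(1-2(1-\lambda)\big)\le-\frac{\mu\lambda}{60}\le-17\epsilon^2.$$
So the mean score is at most $-\epsilon^2$.

The sets $J_0,J_1$ are empty for this pair. The calculation of (6), with $A$ in place of $A'$, therefore gives $\mathrm{Var}\,b(x)\le C((D+V)/n+1/N)$. Apply Chebyshev's inequality. □

For a pair $j$, define $\Delta_j\in\mathbb R^{2m}$ by $(\Delta_j)_i=x^{(i)}_{j+}-x^{(i)}_{j-}$, the difference of its two counts in training document $i$.

**Lemma 10** *With probability at least $1-2e^{-m}$, both of the following hold.*

*(a) For every $\alpha$ with $\sum_i\min\{\alpha_i^2,1\}=H/n$, at least $0.04H$ noise pairs satisfy $|\langle\alpha,\Delta_j\rangle|\ge1/5$.*

*(b) For every $\alpha$, $\ \sum_{j\ \mathrm{signal}}|\langle\alpha,\Delta_j\rangle|\le7\sqrt{nK}\,\|\alpha\|_2$.*

**Proof:** (a) First suppose that all counts of noise words are independent Poisson variables of mean $n\beta/(2H)$. The vectors $\Delta_j$ for noise pairs are then i.i.d., and $\xi=\langle\alpha,\Delta_j\rangle$ satisfies
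$$E\cos t\xi=\exp\Big(-\frac{n\beta}H\sum_i(1-\cos t\alpha_i)\Big).$$
The average of $1-\cos ta$ over $t\in[0,2]$ is $1-\frac{\sin2a}{2a}\ge\frac12\min\{a^2,1\}$. Since $\beta\ge1/2$, some $t\in[0,2]$ has $E(1-\cos t\xi)\ge1-e^{-1/4}>0.2$. Also $1-\cos t\xi\le0.08+2\cdot1\{|\xi|\ge1/5\}$. Hence $P(|\xi|\ge1/5)\ge0.06$.

Each set $\{\Delta:|\langle\alpha,\Delta\rangle|\ge1/5\}$ is a union of two halfspaces in $\mathbb R^{2m}$. By Sauer's lemma, these sets cut at most $(eC_0)^{6m}$ subsets from $H$ points. The Vapnik–Chervonenkis inequality [3, Theorem 12.5] then bounds the probability that any of their empirical frequencies errs by more than $0.02$ by
$$8(eC_0)^{6m}\exp(-H(0.02)^2/32).$$

It remains to remove the Poisson assumption. In both models, the noise words of a document are independent and uniform given their number $s$. The likelihood ratio for one document is
$$\frac{P(\mathrm{Bin}(n,\beta)=s)}{P(\mathrm{Poi}(n\beta)=s)}=\frac{P(\mathrm{Poi}(n(1-\beta))=n-s)}{P(\mathrm{Poi}(n)=n)}\le C,$$
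by Stirling's formula and $1-\beta\ge1/4$. So the true failure probability is at most $C^{2m}$ times the Poisson one. This is below $e^{-m}$ when $C_0$ is large.

(b) It suffices to show that $Y=\sum_js_j\Delta_j$ has norm at most $7\sqrt{nK}$ for all $4^K$ choices of signs $s_j$ on the signal pairs.

Fix the signs. The coordinates $Y_i$ are independent, and each is a sum of $n$ independent variables in $[-1,1]$. From the table, $|EY_i|\le2n\epsilon$. Since $N\epsilon^2\le K$, this gives $\|EY\|_2\le3\sqrt{nK}$.

Hoeffding's lemma implies $E\exp((Y_i-EY_i)^2/(4n))\le\sqrt2$. Hence $P(\|Y-EY\|_2>4\sqrt{nK})\le2^me^{-4K}$. As $m\le K$, the union bound gives failure probability at most $8^Ke^{-4K}\le e^{-m}$. □

**Proof outline for Theorem 3:** The span classifiers require three steps.

- Set aside the few signal pairs that a classifier can weight heavily. They carry little information.
- Show that the remaining signal pairs move the score by much less than $\sqrt n$.
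- Show that the noise pairs spread the score over a range of order at least $\sqrt n$.

**Proof of Theorem 3:** Lemma 9 handles naive Bayes, since $N\epsilon^4\ge C_\delta^2$.

For the hybrid, suppose $p+q$ is supported on at most $k'$ words. Cauchy–Schwarz gives $4\epsilon^2\le D(k'+2N)/N$, and so

$$D\ge\epsilon^2\min\{1,N/k'\}. \tag{8}$$

By (7), our pair has $D\ge\epsilon^2$. Thus $\rho\le1/(m\epsilon^2)+C/(\lambda^3n\epsilon^2)$, and Theorem 2 gives error at most $\delta$ for large $C_\delta$.

Now fix a training set satisfying Lemma 10, and any classifier (3). If $\alpha$ has at most $H/n$ nonzero entries, let $I$ be its support. Otherwise, rescale $(w_0,\alpha,z)$ by a positive factor so that $\sum_i\min\{\alpha_i^2,1\}=H/n$, and let $I=\{i:|\alpha_i|>1\}$. Let $\alpha'$ be $\alpha$ with its entries in $I$ set to zero. In both cases $|I|\le H/n$ and $\|\alpha'\|_2^2\le H/n$.

*Heavily weighted pairs.* Let $S$ consist of the signal pairs that occur in a document of $I$ or meet the support of $z$. Then $|S|\le H+2m\le2H$. Let $q'$ equal $p$ on these pairs and $q$ elsewhere. It is a distribution, because every pair has the same mass in both classes.

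Each signal pair contributes at most $\mu/K$ to the squared Hellinger distance $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. This quantity is subadditive over products and is at least the squared total variation. Therefore
$$\mathrm{TV}(q^{\otimes n},q'^{\otimes n})\le\sqrt{2nH\mu/K}\le\sqrt{2C_0\lambda}.$$

*The remaining signal.* Couple $x\sim p^{\otimes n}$ and $x'\sim q'^{\otimes n}$ independently at each position, by drawing a common pair and then maximally coupling its member. The documents can differ only on signal pairs outside $S$. For each such pair and each position, this happens with probability at most $\epsilon/K$.

On those pairs, $w_{j+}-w_{j-}=\langle\alpha',\Delta_j\rangle$. By Lemma 10(b), the score difference $T=\langle w,x-x'\rangle$ satisfies
$$E|T|\le\frac{n\epsilon}K\cdot7\sqrt{nK}\sqrt{H/n}\le7\sqrt{C_0\lambda n}.$$
If $\alpha$ had at most $H/n$ nonzero entries, then $T=0$ and the two predictions always agree.

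*The noise.* In the other case, Lemma 10(a) applies. After discarding the at most $2m$ pairs that meet the support of $z$, at least $0.03H$ noise pairs have $|w_{j+}-w_{j-}|\ge1/5$. Their total mass is at least $0.015$, so they occupy $L\ge n/100$ positions except with probability $C/n$.

Condition on everything except which member of the pair appears at those positions. Then $T$ is fixed, and the score of $x$ is a constant plus $\sum_{t\le L}\pm a_t$, with independent fair signs and $|a_t|\ge1/10$. By Erdős's theorem [4], such a sum falls in any given open interval of length $1/5$ with probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le L^{-1/2}$.

The predictions on $x$ and $x'$ differ only if the score of $x$ lies in $[-|T|,|T|]$. This has probability at most $C(1+E|T|)/\sqrt n$.

Combining the three steps, the probabilities of predicting class 1 under $p$ and under $q$ differ by at most $C(\sqrt\lambda+n^{-1/2})$. This holds simultaneously for all span classifiers. Their error is therefore at least $\frac12-C(\sqrt\lambda+n^{-1/2})-e^{-m}$. Choose $\lambda$ small and then $C_\delta$ large. □

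**Proof of Proposition 4:** Let $G(z)=E\log(1+\mathrm{Poi}(z))$, so that $0<G'\le\log2$. By the intermediate value theorem, some $a\in(1/4,1/2)$ satisfies
$$\log(4a)=G(2-2a)-G(1/2)=:\bar w>0.$$
Take $k=N+1$. Give word 1 probability $a$ under $p$ and $1/2$ under $q$, and spread the remaining mass uniformly. The total variation is the constant $1/2-a$. For balanced training, (8) and Theorem 2 show that the hybrid's error tends to zero.

Now train on $2N$ words from $p$ and $N$ from $q$. Up to a common additive constant, the word weights are $w_j=\log\frac{1+A_j}{1+B_j}$. We have $w_1=\bar w+O_P(N^{-1/2})$. The average of the other weights has mean $\bar w+O(1/N)$ by Poisson approximation, and variance $O(1/N)$ by Lemma 5(b,d).

Given the training set, the weight of a test word from either class thus has mean $\bar w+O_P(N^{-1/2})$. Its third absolute moment is $O_P(1)$. Its variance is bounded below with probability tending to one, because $w_1\to\bar w>0$ while a constant fraction of the words are unseen and have weight zero.

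Since $\sqrt{n/N}\to0$, the Berry–Esseen theorem shows that the average weight of a test document lies on each side of $\bar w$ with probability $1/2+o_P(1)$, in both classes. Any threshold rule is constant on one of these two sides, and so has error at least $1/4-o(1)$. □

**Proof of Theorem 1:** By (8), $1/D\le1/\epsilon^2+M/m$. Also $V\le\min\{2,k/N\}$. Treating $N\le k$ and $N>k$ separately in the last term of $\rho$ gives
$$\rho\le\frac1{m\epsilon^2}+\frac M{m^2}+\frac1{n\epsilon^2}+\frac M{mn}+\frac{2M^2}{nm^2}+\frac M{mn\epsilon^2}.$$
The assumption on $k$ says that $\sqrt M\ge1/\epsilon^2$. So $\rho$ is a small constant once $m\ge C(M/\sqrt n+M/(n\epsilon^2)+\sqrt M)$, and Theorem 2 gives the upper bound in part 1.

For the lower bound we use the converse in [7, Theorem 2 and Propositions 13–15], which holds without logarithmic factors (see also [11, Section 5]). It states the following. Let $k\ge10$, $\epsilon\le1/8$ and $N\ge n$. Suppose a test, given $N$ samples from each of $p$ and $q$, identifies the source of $n$ further samples with error at most $1/3$ under each hypothesis, for every pair with $\mathrm{TV}(p,q)\ge\epsilon$. Then
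$$nN\ge c\,\frac k{\epsilon^4}\max\Big\{1,\frac kN\Big\}.$$

Error $0.1$ in our sense implies error at most $0.2$ in each class. With $N=mn$, every algorithm therefore needs $m\ge c(M/\sqrt n+M/(n\epsilon^2))$. Lemma 8 supplies the remaining term $\sqrt M$ for the hybrid, which proves part 1.

If $k\ge n^2\epsilon^2$, then $M\ge n$ and $\sqrt M\le M/\sqrt n$. This proves part 2.

For part 3, apply Theorem 3 with $\delta=0.1$ and $m=\lfloor M/C_\delta\rfloor$. This value is at least $C_\delta/\epsilon^2$, because $M\ge\epsilon^{-4}$ and $\epsilon$ is small. □
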